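# On the Sensitivity of Bayes Estimates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the derivative of the posterior mean with respect to the prior, in variation norm, for i.i.d. samples from an identified, dominated model with a Euclidean parameter. For every such model and every prior, the norm of the derivative tends to infinity almost surely, except at a set of parameter values of capacity zero for the kernel $1/|x|$. This is best possible. On any countable union of compact sets of capacity zero, the real line for instance, a suitable norm-continuous model and consistent prior make the derivative tend to zero as fast as desired. If the parameter space is connected and the model is Hölder of order $\alpha$ in variation norm, length replaces capacity. The set where the norm is at most $\varepsilon$, with lower limiting probability above one half, then has length at most a universal constant times $\varepsilon/\alpha$. This order is attained.

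## 1. Sensitivity of Bayes rules

Toss a coin $n$ times, and put the uniform prior on its bias. The Bayes estimate is consistent. Its derivative with respect to the prior, however, does not go to zero: for a bias strictly between 0 and 1, the normal approximation shows that the norm tends to $(2\pi e)^{-1/2}$. With two coins, the norm grows like $\sqrt n$. Could a better prior, or a better experiment, make the derivative small? We determine the sets of parameter values on which this can be done.

Let $\Theta$ be a Borel subset of $\mathbb R^d$. A *model* is a family $Q_\theta(dx)=f(x|\theta)\lambda(dx)$, $\theta\in\Theta$, on a standard Borel space, where $\lambda$ is $\sigma$-finite, $f$ is jointly Borel, and $\theta\mapsto Q_\theta$ is one-to-one. No smoothness is assumed. Under $P_\theta$, the observations $X_1,X_2,\dots$ are independent with law $Q_\theta$. For a prior $\mu$, put

$$L_n(t)=\prod_{i\le n}f(X_i|t),\qquad D_n(\mu)=\int L_n\,d\mu,\qquad M_n(\mu)=\frac{\int tL_n(t)\,\mu(dt)}{D_n(\mu)}.$$

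Give signed measures the variation norm $\|\cdot\|$, the total absolute mass. Diaconis and Freedman (1986, Theorem 4 and Appendix B) differentiate the posterior and the Bayes estimate $M_n$ with respect to $\mu$. If $L_n(t)$ and $tL_n(t)$ are bounded, the derivative of $M_n$ sends a signed measure $\delta$ of mass zero to $\int g_n\,d\delta$, where $g_n(t)=(t-M_n)L_n(t)/D_n(\mu)$. Its norm is

$$S_n=\tfrac12\sup_{t,t'\in\Theta}|g_n(t)-g_n(t')|. \tag{1.1}$$

We call $S_n$ the *sensitivity*. We use (1.1) as the definition in general, with $S_n=\infty$ if $M_n$ is undefined. Since $\int g_n\,d\mu=0$,

$$S_n\le\sup_t|g_n(t)|\le 2S_n. \tag{1.2}$$

Thus a bound on the sensitivity puts the likelihood under a multiple of $1/|t-M_n|$, which is the potential of a point charge.

The *energy* of a probability $\rho$ on $\mathbb R^d$ is $\iint|t-t'|^{-1}\rho(dt)\rho(dt')$. Call a Borel set *polar*, or of capacity zero, if it carries no probability of finite energy. We use this kernel in every dimension; for $d=3$ it gives Newtonian capacity. Write $H^s$ for $s$-dimensional Hausdorff measure, and call $H^1$ *length*. Borel sets of $\sigma$-finite length are polar, and polar sets have Hausdorff dimension at most 1 (Mattila, 1995, Chapter 8).

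**Theorem 1.** *Take any model and any prior.*

(a) *For all $\theta$ outside a polar set, $S_n\to\infty$ almost surely $P_\theta$. In particular, if $d\ge2$, this holds for Lebesgue almost every $\theta$.*

(b) *Suppose there are estimators $\hat\theta_n$ and positive numbers $r_n\to0$ such that, for every $\theta$, almost surely $|\hat\theta_n-\theta|\le r_n$ for all large $n$. Let $s>1$. Then $\liminf r_n^{s-1}S_n>0$ almost surely $P_\theta$, for $H^s$-almost every $\theta$.*

The exceptional set in (a) cannot be dispensed with. Call a model *norm-continuous* if $\|Q_t-Q_\theta\|\to0$ as $t\to\theta$.

**Theorem 2.** *For a set $E\subset\mathbb R^d$, the following are equivalent.*

(i) *$E$ is contained in a countable union of compact polar sets.*

(ii) *There are a norm-continuous model with $\Theta=\mathbb R^d$ and a prior for which $S_n$ is bounded in $P_\theta$-probability at every $\theta\in E$.*

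(iii) *For every sequence $\varepsilon_n>0$, there are a norm-continuous model with $\Theta=\mathbb R^d$ and a prior with two properties. The posterior and its mean are almost surely consistent at every $\theta\in\mathbb R^d$. At every $\theta\in E$, almost surely $S_n\le\varepsilon_n$ for all large $n$.*

For a real parameter, therefore, the Bayes estimate can be consistent everywhere with a derivative that tends to zero everywhere, at any prescribed speed. For a parameter ranging over a square, the derivative diverges almost everywhere, whatever the model and prior.

The models built for Theorem 2 are irregular. A weak smoothness condition changes the answer. For $0<\alpha\le1$, call a model *Hölder of order $\alpha$* if, at each $\theta$,

$$\|Q_t-Q_\theta\|=O(|t-\theta|^\alpha)\qquad\text{as }t\to\theta.$$

This allows densities with jumps and cusps, and infinite Fisher information. Put

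$$E_\varepsilon=\{\theta:\ \liminf_nP_\theta(S_n\le\varepsilon)>\tfrac12\}.$$

**Theorem 3.** (a) *If $\Theta$ is connected and the model is Hölder of order $\alpha$, then for every prior and every $\varepsilon>0$,*

$$H^1(E_\varepsilon)\le 8000\,\varepsilon/\alpha.$$

*So the set where $S_n\to0$ in probability has length zero, and the set where $S_n$ is bounded in probability has $\sigma$-finite length.*

(b) *For every $\alpha\in(0,1]$ and $\varepsilon>0$, there are a model on an interval, Hölder of order $\alpha$, and a prior for which $H^1(E_\varepsilon)\ge\varepsilon/(20\alpha)$.*

Nuisance parameters make matters worse. Let a model be indexed by $(\theta,\omega)\in\Theta\times\Omega$, where $\Theta$ is an interval and $\Omega$ is standard Borel. Let $M_n$ be the posterior mean of $\theta$, and take the supremum in (1.1) over the whole parameter space.

**Corollary 1.** *Fix $\omega$ such that $\theta\mapsto Q_{\theta,\omega}$ is Hölder of order $\alpha$. For every prior $\mu$ on $\Theta\times\Omega$,*

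$$H^1\{\theta:\ \liminf_nP_{\theta,\omega}(S_n\le\varepsilon)>\tfrac12\}\le 8000\,\mu(\Theta\times\{\omega\})\,\varepsilon/\alpha.$$

For example, let $\theta$ be a location parameter, and let $\omega$ range over a family of symmetric error densities of bounded variation. Then $\alpha=1$. Unless the prior gives positive probability to the true error density, the sensitivity of the location estimate is unbounded in probability at almost every $\theta$.

Section 2 reviews earlier work, and Section 3 discusses interpretation. Theorems 1, 2 and 3 are proved in Appendices A, B and C.

## 2. Earlier work

Diaconis and Freedman (1986) show that the derivative of the whole posterior ordinarily has norm $\sup L_n/D_n(\mu)$. Formula (1.1) is the vector form of Remark 4 in their Appendix B, with the likelihood normalized by $D_n(\mu)$. Ruggeri and Wasserman (1993) develop such derivatives as diagnostics.

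Gustafson and Wasserman (1995) show that in regular $d$-dimensional problems the derivative of the posterior diverges like $n^{d/2}$. Posterior expectations in smooth problems are studied by Gustafson (1996) and Sivaganesan (1996). For a regular model and a positive continuous prior density, Laplace's method gives $S_n$ the order $n^{(d-1)/2}$. Theorem 1(b), with $s=d\ge2$ and $r_n$ of order $(n^{-1}\log\log n)^{1/2}$, recovers this lower bound up to iterated logarithms. It does so for arbitrary priors, and without a normal approximation.

Owhadi, Scovel and Sullivan (2015) obtain brittleness results over large classes of priors and models. Cvetković and Lie (2025) give lower bounds on the distance between perturbed posteriors, and show that sensitivity increases with concentration. For the posterior mean, concentration acts in both directions: it raises $L_n/D_n$ and shrinks $|t-M_n|$. Theorems 1 to 3 say where each effect can prevail. We do not know an earlier description of this boundary by capacity or length.

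Several of our tools are borrowed. Comparing the marginal likelihoods of two priors is a standard way to get lower bounds at most parameter values; see Barron and Hengartner (1998). Lemma B.1 is the classical variational argument for equilibrium measures (Frostman, 1935). Ties for the maximum of a discrete sample are treated by Baryshnikov, Eisenberg and Stengle (1995); we derive the two bounds we need.

## 3. What the derivative says about a prior

Suppose a Bayesian reserves a small probability $u$ for some other prior $\nu$. Direct calculation gives

$$|M_n((1-u)\mu+u\nu)-M_n(\mu)|\le\frac{u}{1-u}\sup|g_n|.$$

Point masses, with $u\to0$, show that the constant cannot be lowered. Within a factor of two, then, $S_n$ is the rate at which a small doubt about the prior can turn into a change in the estimate.

Diaconis and Freedman interpret consistency as eventual agreement with each fixed alternative prior. Here the alternative may be chosen after seeing the data. Under consistency, the effect of a fixed contamination can vanish while this rate diverges. Theorem 1 says that off a polar set it must diverge.

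**Remarks.** (1) For the whole posterior, the exceptional set is only countable. Theorem 4(c) of Diaconis and Freedman bounds the norm of that derivative below by $L_n(\theta)/D_n(\mu)$ whenever $\mu\{\theta\}=0$. By Lemma A.1 this ratio tends to infinity almost surely $P_\theta$.

(2) Capacity enters at finite sample sizes too. Suppose $M_n$ is defined for every sample, and let $\rho$ be a measure on $\Theta$ with $\int|t-c|^{-1}\rho(dt)\le1$ for all $c$. By (1.2), $D_n(\rho)\le2S_nD_n(\mu)$. Integrating over the sample space shows that the Bayesian's own expectation of $S_n$ is at least $\rho(\Theta)/2$, whatever the experiment.

(3) Theorem 3 identifies the order $\varepsilon/\alpha$, but not the best constant. All the results concern dominated models, so they do not cover the Dirichlet location examples.

## APPENDIX A

**Divergence off a polar set.** The sets $\{S_n>s\}$ are analytic. So we may make $S_n$ Borel by setting it equal to $\infty$ on a $\lambda^n$-null set. This changes no probabilities, and it makes the exceptional parameter sets Borel. Throughout, $B(x,r)$ is the closed ball.

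For a prior $\rho$, let $P_\rho$ be the joint law of $\theta$ and the observations, and let $\rho_n$ be the posterior. Since the model is identified, a single Borel function of $(X_1,X_2,\dots)$ equals $\theta$ almost surely $P_\theta$, for every $\theta$. Also, $\rho_n$ converges weakly to point mass at $\theta$, almost surely $P_\rho$ (Doob, 1949). The next lemma is standard, and holds for any standard Borel parameter space.

**Lemma A.1.** *Let $\mu$ be a finite measure and $\rho$ a prior. Almost surely $P_\rho$, the ratio $D_n(\mu)/D_n(\rho)$ has a finite limit. The limit is 0 if $\mu\perp\rho$.*

**Proof.** The ratio is a nonnegative supermartingale. Its limit is the density of the absolutely continuous part of $\int P_t\,\mu(dt)$ with respect to $\int P_t\,\rho(dt)$. If $\mu\perp\rho$, these mixtures are singular, because the observations determine the parameter. ∎

By (1.2), whenever $S_n<\infty$, every Borel set $A$ satisfies

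$$\rho_n(A)\le 2S_n\,\frac{D_n(\mu)}{D_n(\rho)}\,\Psi(A),\qquad\text{where }\ \Psi(A)=\sup_{c\in\mathbb R^d}\int_A\frac{\rho(dt)}{|t-c|}. \tag{A.1}$$

**Proof of Theorem 1(a).** Suppose that $\{\theta:P_\theta(S_n\to\infty)<1\}$ carries a probability $\rho$ of finite energy. Then $\rho$ has no atoms, and for $\rho$-almost every $z$,

$$\int_{B(z,r)}\frac{\rho(dt)}{|t-z|}\to0\qquad\text{as }r\to0.$$

By Egorov's theorem, after restricting and renormalizing $\rho$, we may suppose that it lives on a compact set $K$ where this convergence is uniform. Let $\psi(r)$ be the supremum of the integral over $z\in K$.

Given $c\in\mathbb R^d$, let $z$ be a nearest point of $K$. Then $|t-z|\le2|t-c|$ for $t\in K$. Splitting the integral in (A.1) at $|t-c|=r$ gives

$$\Psi(A)\le2\psi(2r)+\rho(A)/r\qquad\text{for every }r>0.$$

Since $\rho$ has no atoms, $\Psi(B(\theta,u))\to0$ as $u\to0$. On the other hand, almost surely $P_\rho$, we have $\rho_n(B(\theta,u))\to1$ for every $u>0$, and $D_n(\mu)/D_n(\rho)$ is bounded. Now (A.1) forces $S_n\to\infty$ almost surely $P_\rho$. This contradicts the choice of $\rho$. ∎

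**Proof of Theorem 1(b).** Suppose the exceptional set has positive $H^s$-measure. By Frostman's lemma (Mattila, 1995, Theorem 8.8), it carries a probability $\rho$ with $\rho(B(x,r))\le Cr^s$ for all $x$ and $r$. Let $A$ be a ball of radius $r$. Split the integral at $|t-c|=r$, and sum the inner part over dyadic shells. Since $s>1$, this gives $\Psi(A)\le C'r^{s-1}$.

The indicators of $\{|\hat\theta_n-\theta|\le r_n\}$ tend to 1 almost surely $P_\rho$. Hence so do their conditional expectations given $X_1,\dots,X_n$ (Blackwell and Dubins, 1962, Theorem 2). That is, $\rho_n(B(\hat\theta_n,r_n))\to1$. By (A.1) and Lemma A.1, $\liminf r_n^{s-1}S_n>0$ almost surely $P_\rho$, a contradiction. ∎

## APPENDIX B

**Insensitive estimates on a polar set.** In Theorem 2, clearly (iii) implies (ii). If (ii) holds, $E$ is covered by the sets

$$F_m=\{\theta:\ |\theta|\le m,\ \ P_\theta(S_n\le m)\ge\tfrac12\text{ for all }n\ge m\},\qquad m=1,2,\dots.$$

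These are compact by norm continuity, and polar by Theorem 1(a). So (ii) implies (i).

It remains to deduce (iii) from (i). Each observation will come with a random level of precision. Eventually a single observation, the most precise one, will determine the posterior. We arrange that its likelihood lies under a small multiple of $1/|t-x|$, and that the posterior mean is exactly $x$.

**Lemma B.1.** *Let $K$ be a nonempty compact polar set, and let $r,V_0>0$. There are a probability $\nu$ on $K$ and a continuous $p\ge0$ on $(\operatorname{supp}\nu)\times\mathbb R^d$ such that*

(a) *$p(x,t)=0$ for $|t-x|\ge r$, and $|t-x|\,p(x,t)\le1/V_0$ always;*

(b) *$\int p(x,t)\,\nu(dx)\le1$ for all $t$, with equality for $t\in K$;*

(c) *$\int p(x,t)\,\nu(dt)=1$ for all $x\in\operatorname{supp}\nu$.*

**Proof.** Let $k_m(u)=\min\{m,(1/|u|-1/r)^+\}$, a continuous function. Let $\nu_m$ minimize $\iint k_m(t-x)\,\nu(dt)\nu(dx)$ among probabilities on $K$, and call the minimum $V_m$. The $V_m$ increase with $m$. If they were bounded, a weak limit point of the $\nu_m$ would have $k_m$-energy at most $\sup_lV_l$ for every $m$, and hence finite energy. Since $K$ is polar, $V_m\to\infty$.

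Fix $m$ with $V_m\ge V_0$, and drop the subscript. Put $U(t)=\int k(t-x)\,\nu(dx)$. Moving a little mass to $t\in K$ cannot lower the energy, so $U\ge V$ on $K$. Since $\int U\,d\nu=V$, we have $U=V$ on $\operatorname{supp}\nu$. Take

$$p(x,t)=\frac{k(t-x)}{\max\{V,U(t)\}}.\qquad∎$$

**The prior.** Choose nonempty compact polar sets $K_1\subset K_2\subset\cdots$ whose union contains $E$. Choose $0<\eta_j\le2^{-j}$ with $2\eta_j\le\min_{n\le j^2}\varepsilon_n$. Let $\Gamma$ be the standard normal distribution on $\mathbb R^d$. Starting from $\gamma_0=1$, make the following choices for $j=1,2,\dots$.

1. Put $R_j=\gamma_{j-1}/j^4$.
2. Let $\beta_j>0$ be the infimum of $\frac12\Gamma(B(y,R_j/8))$ over $y$ within distance $R_j$ of $K_j$.
3. Apply Lemma B.1 to $K_j$, with $r=\eta_j\beta_jR_j/32$ and $V_0=2^{j+2}/\eta_j$. This gives $\nu_j$ and $p_j$.
4. Choose $\gamma_j>0$ so small that $\gamma_j\sqrt d\le R_j/8$, and that every $p_j(x,\cdot)$ varies by at most $\eta_j$ on every cube of side $\gamma_j$. This is possible because $p_j$ is continuous with compact support.

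The prior is

$$\mu=\tfrac12\Gamma+\sum_{j\ge1}2^{-j-1}\nu_j.$$

For $u\in[0,1)^d$, the *$(j,u)$-grid* consists of the cells $\gamma_j(u+z+[0,1)^d)$, $z\in\mathbb Z^d$.

**Lemma B.2.** *There are bounded functions $f_{j,u}(x,t)\ge0$, defined for $x\in\operatorname{supp}\nu_j$ and Borel in $(u,x,t)$, such that*

(a) *$f_{j,u}(x,\cdot)$ is constant on the cells of the $(j,u)$-grid, and vanishes off $B(x,R_j)$;*

(b) *$\int f_{j,u}(x,t)\,\nu_j(dx)$ is at most 1 for all $t$, and at least $1-2\eta_j$ for $t\in K_j$;*

(c) *$\int(t-x)f_{j,u}(x,t)\,\mu(dt)=0$;*

(d) *$|t-x|\,f_{j,u}(x,t)\le2\eta_j\int f_{j,u}(x,t')\,\mu(dt')$ for all $t$.*

**Proof.** Drop the subscripts. Let $\bar p(x,t)$ be the infimum of $p(x,\cdot)$ over the cell containing $t$, so that $p-\eta\le\bar p\le p$. Put

$$a(x)=\int\bar p(x,t)\,\mu(dt),\qquad m(x)=\int(t-x)\,\bar p(x,t)\,\mu(dt).$$

By Lemma B.1,

$$a(x)\ge2^{-j-1}(1-\eta)\ge2^{-j-2},\qquad\int a\,d\nu\le1,\qquad|m(x)|\le r\,a(x). \tag{B.1}$$

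We cancel $m(x)$ by adding a little likelihood on a much larger scale. For each cell $C\subset B(x,R)$, let $v_C$ be the $\mu$-average of $t-x$ over $C$. Summing over these cells, define

$$G(b)=\tfrac12\sum_C\mu(C)\,[(b\cdot v_C)^+]^2+b\cdot m(x),\qquad b\in\mathbb R^d.$$

This function is convex and continuously differentiable.

Let $e$ be a unit vector. The cells that meet $B(x+Re/2,R/8)$ have total mass at least $\beta$. They lie in $B(x+Re/2,R/4)$, so they occur in the sum and have $e\cdot v_C\ge R/4$. Therefore

$$G(b)\ge\beta R^2|b|^2/32-|b|\,|m(x)|.$$

Thus $G$ attains its minimum. Since $G(0)=0$, every minimizer has $|b|\le32|m(x)|/(\beta R^2)$. Let $b$ be the minimizer of least norm. It is Borel in $(u,x)$, being the limit of the unique minimizers of $G(b)+|b|^2/l$ as $l\to\infty$.

Put $w(x,t)=(b\cdot v_C)^+$ if $t$ lies in a cell $C\subset B(x,R)$, and $w(x,t)=0$ otherwise. The equation $\nabla G(b)=0$ says that

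$$\int(t-x)\,w(x,t)\,\mu(dt)=-m(x).$$

By (B.1) and the choice of $r$, we also have $w(x,t)\le R|b|\le\eta\,a(x)$.

Take $f=(\bar p+w)/(1+\eta)$. Then (a) and (c) hold. The integral in (b) is at most $(1+\eta)/(1+\eta)$, and on $K_j$ it is at least $(1-\eta)/(1+\eta)\ge1-2\eta$. Finally, since $R\le1$,

$$|t-x|(\bar p+w)\le1/V_0+\eta\,a(x)\le2\eta\,a(x)\le2\eta\int(\bar p+w)\,d\mu.$$

This is (d). ∎

**The model.** Given $\theta$, an observation is generated as follows. Draw a *level* $J$ with $P(J\ge j)=1/j$, and an independent shift $U$ uniform on $[0,1)^d$. Report both. Then report a point $x$, according to the subprobability $f_{J,U}(x,\theta)\,\nu_J(dx)$. With the remaining probability, report instead the index of the cell of the $(J,U)$-grid that contains $\theta$.

Given $(J,U)$, the report is dominated by $\nu_J$ plus counting measure on a separate copy of $\mathbb Z^d$. So the family is dominated. The likelihood of an observation of level $j$ is bounded, is constant on the cells of its grid, and vanishes outside a set of diameter at most $2R_j$.

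Two parameter values in the same cell give the same conditional law. Hence

$$\|Q_t-Q_\theta\|\le2\sum_jP(J=j)\min\{1,\ d|t-\theta|/\gamma_j\},$$

and the family is norm-continuous. All levels occur in an infinite sample, and $R_j\to0$. So the sample determines $\theta$, and the family is identified.

Fix any $\theta\in\mathbb R^d$. Almost surely, $L_n(\theta)>0$ and $\theta$ is interior to its cell in every observed grid. Since $\mu$ has full support, $D_n(\mu)>0$. Once level $j$ has occurred, the posterior lives on $B(\theta,2R_j)$. Thus the posterior and its mean are consistent.

**The sensitivity.** Fix $\theta\in E$. For $j$ so large that $\theta\in K_j$, consider four events.

1. The first two observations of level at least $j$ both have level $j$. The probability is $(j+1)^{-2}$.
2. None of the first $j^2$ observations has level above $j$. The probability is $(1-1/(j+1))^{j^2}$.
3. The first observation of level $j$ reports a cell. The probability is at most $2\eta_j$.
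4. One of the first $j^2$ observations has level below $j$, and $B(\theta,2R_j)$ is not contained in one cell of its grid. The probability is at most $j^2\cdot4dR_j/\gamma_{j-1}=4d/j^2$.

These probabilities are summable in $j$. Almost surely, then, for all large $n$ none of the four events occurs when $j$ is the highest level among the first $n$ observations.

For such $n$ we have $n<j^2$. Exactly one observation has level $j$, and it reports a point $x$. Its likelihood $f_{j,u}(x,\cdot)$ is positive at $\theta$, and so vanishes off $B(\theta,2R_j)$. On that ball, the likelihoods of all the other observations are positive constants. Therefore $L_n$ is proportional to $f_{j,u}(x,\cdot)$ on all of $\mathbb R^d$.

Lemma B.2(c) gives $M_n=x$. By Lemma B.2(d) and (1.2),

$$S_n\le2\eta_j\le\varepsilon_n.$$

This completes the proof of Theorem 2. ∎

## APPENDIX C

**Hölder models.** The lower bound does not use the fact that $M_n$ is the posterior mean, so we allow any centering.

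**Proposition C.1.** *Let $\Theta$ be connected, let the model be Hölder of order $\alpha$, and let $\mu$ be a prior. Let $c_n$ be statistics and $G_n$ Borel events, both depending on $X_1,\dots,X_n$. Suppose that on $G_n$,*

$$0<D_n(\mu)<\infty\qquad\text{and}\qquad|t-c_n|\,L_n(t)\le\varepsilon D_n(\mu)\ \text{ for all }t\in\Theta. \tag{C.1}$$

*Then $E=\{\theta:\liminf P_\theta(G_n)>\frac12\}$ has length at most $3840\,\varepsilon/\alpha$.*

By (1.2), Theorem 3(a) follows on taking $c_n=M_n$ and $G_n=\{S_n\le\varepsilon\}$, with $2\varepsilon$ in place of $\varepsilon$ in (C.1).

We may suppose $\Theta$ has more than one point. The atoms of $\mu$ have length zero, so discard them from $E$. Fix $\theta\in E$ and put

$$T_n=\log\{L_n(\theta)/D_n(\mu)\}.$$

Under $P_\theta$, this takes values in $(-\infty,\infty]$, and it tends to $\infty$ by Lemma A.1. Let $m_i$ be the smallest $P_\theta$-median of $T_{4^i}$. Then $m_i\to\infty$. Also, $m_i$ is finite for large $i$, because $T_n$ is finite on $G_n$. Only such $i$ are considered below.

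The first lemma confines $T_n$ to a window. The second shows that the windows are short on average.

**Lemma C.1.** $P_\theta(m_{i-1}-6\le T_{4^i}\le m_{i+1}+6)\ge\frac34$.

**Proof.** Split $4n$ observations into four blocks of length $n$. Let $T^{(l)}$ be $T_n$ computed from block $l$. Integrating out the other blocks shows that the conditional expectation of $e^{-T_{4n}}$, given block $l$, is at most $e^{-T^{(l)}}$. By Markov's inequality,

$$P_\theta(T^{(l)}>y,\ T_{4n}\le y-6)\le e^{-6}.$$

The blocks are independent, and $4e^{-6}<0.01$. So for all $y$,

$$P_\theta(T_{4n}\le y-6)\le P_\theta(T_n\le y)^4+0.01. \tag{C.2}$$

First take $n=4^{i-1}$ and let $y$ increase to $m_{i-1}$. This gives $P_\theta(T_{4^i}<m_{i-1}-6)<0.08$. Next take $n=4^i$ and $y=m_{i+1}+6$. The left side of (C.2) is at least $\frac12$, so $P_\theta(T_{4^i}\le m_{i+1}+6)\ge0.49^{1/4}>0.83$. ∎

Let $W_i=m_{i+1}-m_{i-1}+12\ge0$ be the width of the window. Let $A_i$ be the intersection of $G_{4^i}$ with the event in Lemma C.1. For large $i$, we have $P_\theta(A_i)\ge\frac14$.

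**Lemma C.2.** *The set of $i$ with $1+W_i\le32/\alpha$ has lower density at least $\frac12$.*

**Proof.** Choose $C>0$ with $\|Q_t-Q_\theta\|\le C|t-\theta|^\alpha$ near $\theta$. Let $n=4^i$ be large. By connectedness, there is a $t\in\Theta$ with $|t-\theta|=(20Cn)^{-1/\alpha}$. Then

$$P_\theta\{L_n(t)<\tfrac12L_n(\theta)\}\le2n\|Q_t-Q_\theta\|\le\tfrac1{10}.$$

So there is a sample in $A_i$ with $L_n(t)\ge\frac12L_n(\theta)$. For this sample, (C.1) gives

$$(20Cn)^{-1/\alpha}\le|\theta-c_n|+|t-c_n|\le3\varepsilon e^{-T_n}\le3\varepsilon e^{6-m_{i-1}}.$$

Hence $m_i\le(i\log4)/\alpha+O(1)$. The sum of the $W_i$ telescopes, so the averages of $1+W_i$ have upper limit at most

$$13+(2\log4)/\alpha<16/\alpha.$$

Now apply Markov's inequality. ∎

**Proof of Proposition C.1.** For $n=4^i$, let $\zeta_i$ be the image under $c_n$ of the measure $D_n(\mu)\,d\lambda^n$ restricted to $G_n$. This is a subprobability on $\mathbb R^d$, and it does not depend on $\theta$.

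Put $a=e^{m_{i-1}-6}$ and $b=e^{m_{i+1}+6}$. On $A_i$,

$$a\le L_n(\theta)/D_n(\mu)\le\min\{b,\ \varepsilon/|\theta-c_n|\}.$$

Therefore, for large $i$,

$$\frac14\le\int_{B(\theta,\varepsilon/a)}\min\Big\{b,\frac{\varepsilon}{|\theta-c|}\Big\}\,\zeta_i(dc)=a\,\zeta_i(B(\theta,\varepsilon/a))+\int_a^b\zeta_i(B(\theta,\varepsilon/y))\,dy.$$

Let $\kappa=\alpha/(128\varepsilon)$. If $\zeta_i(B(\theta,r))<\kappa r$ for all $0<r\le\varepsilon/a$, the right side is less than $\kappa\varepsilon(1+W_i)$. That is impossible when $1+W_i\le32/\alpha$. Moreover, $\varepsilon/a\to0$ as $i\to\infty$. So Lemma C.2 shows that, for every $\theta\in E$ and $\delta>0$, the set of $i$ such that

$$\zeta_i(B(\theta,r))\ge\kappa r\qquad\text{for some }0<r\le\delta \tag{C.3}$$

has lower density at least $\frac12$.

Suppose $H^1(E)>\ell$. A Borel set of length greater than $\ell$ contains a compact set $F$ with $\ell<H^1(F)<\infty$ (Davies, 1952; Mattila, 1995, Chapter 8). Let $\rho$ be length restricted to $F$. By the upper density theorem (Mattila, 1995, Theorem 6.2),

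$$\limsup_{r\to0}\rho(B(\theta,r))/(2r)\le1\qquad\text{for $\rho$-almost every }\theta.$$

So there are $\delta>0$ and a Borel set $F'\subset F$ such that $\rho(F')>\ell$, and $\rho(B(\theta,r))\le3r$ for $\theta\in F'$ and $r\le5\delta$.

Let $F'_i$ be the set of $\theta\in F'$ satisfying (C.3). By the $5r$ covering lemma, there are disjoint balls $B(\theta_l,r_l)$, centered in $F'_i$ and as in (C.3), whose fivefold enlargements cover $F'_i$. Thus

$$\rho(F'_i)\le15\sum_lr_l\le15/\kappa.$$

Average over $i$ and use Fatou's lemma to get $\frac12\rho(F')\le15/\kappa$. Hence $\ell\le30/\kappa=3840\,\varepsilon/\alpha$. ∎

**Proof of Corollary 1.** Let $\mu_\omega$ be the restriction of $\mu$ to $\Theta\times\{\omega\}$, with total mass $m$. Let $\rho$ be a probability on this fiber equivalent to Lebesgue measure. For $\delta>0$, put $\mu'=(\mu_\omega+\delta\rho)/(m+\delta)$.

Since $\mu-\mu_\omega\perp\rho$, Lemma A.1 shows that for almost every $\theta$, almost surely $P_{\theta,\omega}$,

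$$D_n(\mu)\le(m+\delta)D_n(\mu')<\infty \tag{C.4}$$

for all large $n$. Let $G_n$ be the event that $S_n\le\varepsilon$ and (C.4) holds. On $G_n$,

$$|t-M_n|\,L_n(t,\omega)\le2\varepsilon(m+\delta)D_n(\mu')\qquad\text{for all }t.$$

Apply Proposition C.1 on the fiber, with the prior $\mu'$, and let $\delta\to0$. ∎

**Proof of Theorem 3(b).** Rescaling the parameter rescales $S_n$ by the same factor. So it is enough to find a model on $(0,1)$ for which the uniform prior has $E_{20\alpha}=(0,1)$. If $\alpha>1/20$, the normal location model will do, because there $S_n\to(2\pi e)^{-1/2}<1$.

Suppose $\alpha\le1/20$. Put

$$N=\lfloor0.4/\alpha\rfloor-6,\qquad\tau=2^{-N-6},\qquad q=3/4.$$

Then $N\ge2$, $N\ge1/(20\alpha)$, and $q<2^{-0.4}\le\tau^\alpha$. Let $h$ be the average of the uniform densities on $[-2^{-l},2^{-l}]$, for $l=1,\dots,N$. It is symmetric, has $2N$ jumps, and satisfies

$$h\le2^N/N,\qquad|u|\,h(u)\le1/N. \tag{C.5}$$

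An observation is $(J,\ \theta+\tau^JZ)$. Here $Z$ has density $h$, and the independent level $J$ takes the value $j\ge0$ with probability $\pi_j=(1-q)q^j$. The total variation of $h$ is at most $2^N$, so

$$\|Q_t-Q_\theta\|\le2\sum_j\pi_j\,(2^N\tau^{-j}|t-\theta|)^\alpha=O(|t-\theta|^\alpha).$$

Take $n\ge2$ observations. We first bound the chance of a tie for the highest level. The chance that the highest level is $j$ is at most

$$n\pi_jP(J\le j)^{n-1}=q^{-1}\,n\pi_{j+1}P(J\le j)^{n-1}.$$

The right side is $q^{-1}$ times the chance of an untied maximum at $j+1$. Summing over $j$ shows that the maximum is untied with probability at least $q=3/4$.

Next, the expected number of observations exactly $s\ge1$ levels below the highest is at most $q^{-s}$. To see this, let $J'$ be the maximum of $n-1$ levels. Representing each level as $\lfloor\log U/\log q\rfloor$, with $U$ uniform, gives $\mathbb E\,q^{J'}\le1/(qn)$. The expected number is therefore at most

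$$n(1-q)q^{-s}\,\mathbb E\,q^{J'}\le q^{-s}.$$

If the highest level is $j$, the likelihood of an observation at that level vanishes outside $I=[\theta-\tau^j,\theta+\tau^j]$. An observation $s$ levels lower has constant likelihood on $I$, unless its $Z$ is within $\tau^s$ of a jump of $h$. Given the levels, this has probability at most $2^{N+2}\tau^s$, by (C.5). So the chance that some lower observation has nonconstant likelihood on $I$ is at most

$$2^{N+2}\sum_{s\ge1}(\tau/q)^s\le2^{N+3}\tau=\tfrac18.$$

Finally, $I\subset(0,1)$ with probability tending to 1. With probability at least $\frac58-o(1)$, then, the posterior density is exactly $\tau^{-j}h((t-Y)/\tau^j)$, where $(j,Y)$ is the observation of highest level. In that case $M_n=Y$, and (1.2) and (C.5) give $S_n\le1/N\le20\alpha$. ∎
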